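# On information pooling and minimaxity over orthosymmetric parameter spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian sequence estimators in which each coordinate is estimated from at most $h$ observations. Over Besov bodies such pooling is needed only for rate adaptation. We show that over general solid orthosymmetric sets it is needed, in far larger amounts, even when the set is known.

For compact solid $p$-convex subsets of $\mathbb R^d$, $0\le p\le 2$, the largest possible ratio between the risk of the best such rule and the minimax risk is of exact order $\min\{d/h,\log(ed)\}^{1-p/2}$. Thus, for $p<2$, pools of size $d/\log d$ are no better in the worst case than separable rules.

We also find the exact worst-case rate, for every $h$, over compact solid classes with minimax risk $O(n^{-2\alpha/(1+2\alpha)})$. For subclasses of a Besov body $B^\beta_{2,\infty}$ with $\beta<\alpha$, the pool size needed to guarantee this rate is of order $n^{\alpha/(\beta(1+2\alpha))}$. Without the Besov restriction, its logarithm is of order $n^{1/(1+2\alpha)}$. The extremal classes are convex when $\alpha\le 1/2$.

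## 1. Introduction

Many orthogonal series estimators treat each coefficient by looking at only a few observations. For the classical function spaces little is lost in this way. Donoho and Johnstone [6] proved that separable rules, which estimate each coefficient from its own observation, attain the minimax rate over a Besov body of known smoothness.

Cai [2] showed that this fails when the smoothness is unknown. Separable rules then lose a logarithmic factor, and adaptation requires each coordinate to pool a number of observations that is at least a power of $\log n$. Block thresholding [1,9] with blocks of length $\log n$ is rate-adaptive over the bodies $B^\alpha_{p,q}$ with $p\ge2$. See Cai and Zhou [3] for $p<2$.

It is natural to ask how far these conclusions extend. The usual general setting for coordinatewise shrinkage is that of solid orthosymmetric sets, which correspond to function classes with an unconditional basis. Two facts are classical there. A separable linear rule is within a factor 1.25 of minimax if the set is also quadratically convex (Donoho et al. [7]). On every such set in $\mathbb R^d$, thresholding loses at most a factor of order $\log d$, apart from a small additive term [4,5].

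More recently, Neykov [13] characterized the minimax rate over bounded convex sets by local entropy, and in [14] obtained near-optimal thresholding estimators for symmetric norm balls. Jia and Polyanskiy [11] used thresholding to compare estimation with testing over convex orthosymmetric sets. These works do not restrict the amount of pooling. To our knowledge it has not been determined how much pooling removes the loss of thresholding in general.

We answer this question up to constant factors. The lower bounds concern a single known parameter space. They allow the pools to overlap, to be random and to be chosen sequentially from the data. The matching upper bounds use fixed disjoint blocks.

Section 2 fixes the notation. Section 3 treats $\mathbb R^d$. Over convex orthosymmetric bodies the worst-case cost of pooling only $h$ observations is shown to be of order $\sqrt{\min\{d/h,\log d\}}$. To guarantee a bounded cost, one needs pools containing a fixed fraction of the whole sample.

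Section 4 returns to the infinite sequence model. We construct a subclass of a Besov body on which the logarithmic penalty found in [2] occurs with no adaptation at all and persists under polynomially large pools. Section 5 removes the Besov restriction. The penalty then becomes a power of $n$, and avoiding it requires pools that are exponential in a power of $n$. Section 6 contains some remarks, and Section 7 the proofs.

## 2. Notation and definitions

We observe
$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\quad i\in I,\tag{1}$$
where $I$ is finite or countable and $n$ need not be an integer. The risk is $R(\delta,\theta)=E_\theta\|\delta-\theta\|^2$, with the $\ell_2$ norm. For $A\subset I$, let $1_A$ be its indicator and let $\theta_A$ agree with $\theta$ on $A$ and vanish elsewhere.

Following [2], let $\mathcal E_h$ be the class of estimators for which each $\delta_i$ is a function of a fixed set of at most $h$ observations. Separable rules belong to $\mathcal E_1$. Put
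$$R_n^*(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\delta,\theta),\qquad R_{n,h}(\Theta)=\inf_{\delta\in\mathcal E_h}\sup_{\theta\in\Theta}R(\delta,\theta).$$
The estimator and its pools may depend on $n$ and $\Theta$. Rescaling gives $nR_{n,h}(\Theta)=R_{1,h}(\sqrt n\,\Theta)$, and likewise for $R^*_n$.

More generally, say that $\delta_i$ *reads at most $h$ observations* if it is computed by inspecting at most $h$ of the $y_j$, one after another. Each index inspected, and the final output, may depend on the values already seen and on an auxiliary random variable independent of $y$. **All our lower bounds hold for this larger class of rules.**

A set $\Theta$ is *solid* if $\theta\in\Theta$ and $|u_i|\le|\theta_i|$ for all $i$ imply $u\in\Theta$. Solid sets are orthosymmetric. For $0<p\le2$, a solid set is *$p$-convex* if $\{(|\theta_i|^p)_i:\theta\in\Theta\}$ is convex. By convention every solid set is $0$-convex.

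For solid sets, $1$-convexity is ordinary convexity and $2$-convexity is the quadratic convexity of [7]. By the power mean inequality, $p$-convexity implies $p'$-convexity for $p'<p$. We write $\mathcal C_p(d)$ for the collection of nonempty compact solid $p$-convex subsets of $\mathbb R^d$ other than $\{0\}$.

In infinite dimensions we use the wavelet index set $I=\{(j,k):j\ge1,\ 1\le k\le2^j\}$ and the Besov bodies
$$B^\beta_{2,\infty}(M)=\Big\{\theta:\sum_k\theta_{j,k}^2\le M^22^{-2\beta j}\text{ for all }j\Big\}.$$
For $\alpha>0$, let $\mathcal F_\alpha$ be the collection of nonempty compact solid sets $\Theta\subset\ell_2(I)$ with
$$\sup_{n\ge1}n^{2\alpha/(1+2\alpha)}R_n^*(\Theta)<\infty .$$

## 3. Limited pooling in finite dimensions

### 3.1. The worst-case cost

**Theorem 1.** *Let $0\le p\le2$. There are an absolute constant $C$ and a constant $c_p>0$ such that, for all $n>0$ and all integers $1\le h\le d$,*
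$$c_p\min\Big\{\frac dh,\log(ed)\Big\}^{1-p/2}\le\sup_{\Theta\in\mathcal C_p(d)}\frac{R_{n,h}(\Theta)}{R_n^*(\Theta)}\le C\min\Big\{\frac dh,\log(ed)\Big\}^{1-p/2}.\tag{2}$$

Up to constants, the case $p=2$ is the result of [7], and the upper bound for $p=0$, $h=1$ is that of [4,5]. The theorem has the following consequence.

**Corollary 1.** *Fix $p<2$ and let $d\to\infty$. The supremum in (2) stays bounded if and only if $\liminf h/d>0$. It has the same order as for $h=1$ if and only if $h=O(d/\log d)$.*

**Remark 1.** The lower bound is proved one coordinate at a time. It therefore remains true, with a smaller $c_p$, for fixed pools whose average size is at most $h$, since half of them have size at most $2h$.

### 3.2. Why large pools are needed

We describe the ideas informally, taking $n=1$.

Choose $e^L$ random subsets of $\{1,\dots,d\}$, each of size about $L=\sqrt d$. Suppose that $\theta$ equals $\mu$ on one of them and vanishes elsewhere. With all the data, selecting among the subsets costs a risk of order $L$, whatever the value of $\mu$.

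A pool of size $h$ meets about $hL/d$ nonzero coordinates. It therefore carries about $\mu^2hL/d$ units of information. If this is small compared with $L$, the pool cannot distinguish our family from a prior with independent coordinates. Under that prior the other observations say nothing about $\theta_i$, and $y_i$ alone cannot reveal a signal with $\mu^2\le\log d$. The risk is then of order $L\mu^2$, where $\mu^2$ can be as large as a multiple of $\min\{d/h,\log d\}$. Taking the $p$-convex hull raises the minimax risk only to $L\mu^p$, which gives the exponent in (2).

For the upper bound, we first approximate any solid set with minimax risk $R$ by $e^{O(R)}$ coordinate subspaces. If each of $m$ blocks selects among these on its own, the selection cost $R$ is paid $m$ times. Convexity lets us combine about $m^{p/2}$ parameters into one, so that a single subspace approximates all of them. This yields weights on the subspaces under which each block pays only $R/m^{p/2}$.

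## 4. Information pooling inside a Besov body

### 4.1. A polynomial lower bound

For $0<\beta<\alpha$ define
$$\psi(n,h)=\max\Big\{n^{-\frac{2\alpha}{1+2\alpha}},\ \min\Big[\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{1+2\alpha}},\ (nh)^{-\frac{2\alpha}{1+2\alpha+\alpha/\beta}}\Big]\Big\}.$$

**Theorem 2.** *Let $0<\beta<\alpha$. There are a $\frac{2}{1+2\alpha}$-convex set $\Theta\in\mathcal F_\alpha$ with $\Theta\subset B^\beta_{2,\infty}(2)$, and a constant $c>0$, such that $R_n^*(\Theta)\asymp n^{-2\alpha/(1+2\alpha)}$ and*
$$R_{n,h}(\Theta)\ge c\,\psi(n,h)\qquad\text{for all }n\ge3,\ h\ge1 .$$
*In particular, $\Theta$ is convex if $\alpha\le1/2$.*

The set $\Theta$ depends on neither $n$ nor $h$.

### 4.2. The lower bound is attained

No solid subclass with the same minimax rate is harder than the one in Theorem 2.

**Theorem 3.** *Let $0<\beta<\alpha$, and let $\Theta\in\mathcal F_\alpha$ be contained in some $B^\beta_{2,\infty}(M)$. There is a constant $C$, depending on $\Theta$, $\alpha$ and $\beta$, such that $R_{n,h}(\Theta)\le C\psi(n,h)$ for all $n\ge3$ and $h\ge1$.*

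Put $d_n=n^{\alpha/(\beta(1+2\alpha))}$. Up to a constant, this is the number of coefficients that must be retained for the truncation error over $B^\beta_{2,\infty}(M)$ to be $O(n^{-2\alpha/(1+2\alpha)})$. Comparing the three terms in $\psi$ gives the next statement.

**Corollary 2.** *On the class of Theorem 2, rules in $\mathcal E_{h_n}$ can attain the minimax rate if and only if $\liminf h_n/d_n>0$. If*
$$h_n=O\big(d_n(\log n)^{-1-\alpha/(\beta(1+2\alpha))}\big),$$
*their best risk is of order $(\log n/n)^{2\alpha/(1+2\alpha)}$, which a separable rule already attains.*

The factor $(\log n)^{2\alpha/(1+2\alpha)}$ is the one that Cai [2, Theorem 2] identified as the cost of adaptation for separable rules. Here it arises for a known class and cannot be removed by logarithmic blocks.

**Remark 2.** Suppose a prior splits the coordinates into independent blocks of size at most $h_n$. Its posterior mean lies in $\mathcal E_{h_n}$. If $h_n=o(d_n)$, this posterior mean is not rate-optimal on the class of Theorem 2, even when the prior depends on $n$ and on the class.

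## 5. Exponentially large pools

Without a Besov restriction, the relevant coefficients can be scattered over many more positions. Define
$$\psi_0(n,h)=\max\Big\{n^{-\frac{2\alpha}{1+2\alpha}},\ \min\big[n^{-\frac{\alpha}{1+\alpha}},\ (\log(eh))^{-2\alpha}\big]\Big\}.$$

**Theorem 4.** *Let $\alpha>0$.*

*(i) There are a $\frac2{1+2\alpha}$-convex set $\Theta\in\mathcal F_\alpha$ and a constant $c>0$ such that $R_n^*(\Theta)\asymp n^{-2\alpha/(1+2\alpha)}$ and $R_{n,h}(\Theta)\ge c\,\psi_0(n,h)$ for all $n\ge3$ and $h\ge1$.*

*(ii) For every $\Theta\in\mathcal F_\alpha$ there is a constant $C$ such that $R_{n,h}(\Theta)\le C\psi_0(n,h)$ for all $n\ge3$ and $h\ge1$.*

For example, take $\alpha=1/2$. There is a compact convex orthosymmetric class with minimax risk of order $n^{-1/2}$ on which pools of size $\exp(n^{1/3})$ give only $n^{-1/3}$. On this class the minimax rate is attainable if and only if $\log h_n$ is at least of order $\sqrt n$.

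## 6. Concluding remarks

The small pools that suffice in [2] reflect more than the unconditionality of the wavelet basis, and more than convexity. Under those two assumptions alone, a rate-optimal rule may need pools comparable in size to the set of all relevant coefficients.

There is no conflict with the results for Besov bodies. Those assume $\alpha+1/2-1/p>0$, whereas the classes in Theorems 2 and 4 are built with the convexity index $p$ for which $\alpha+1/2-1/p=0$.

Our statements concern the worst case over parameter spaces, and the extremal classes come from a random construction. The rules attaining the upper bounds depend on the class. We do not claim that they are adaptive or efficiently computable.

## 7. Proofs

### 7.1. Two standard tools

The first tool is the hyperrectangle bound of [7], with a crude constant.

**Lemma 1.** *If $\Theta\subset\mathbb R^d$ is solid, then $\sum_i\min(\theta_i^2,1)\le7R_1^*(\Theta)$ for every $\theta\in\Theta$.*

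**Proof.** Let $t_i=\min(|\theta_i|,1)$, and use the prior with independent equiprobable coordinates $\pm t_i$. Any estimator gets the sign of coordinate $i$ wrong with probability at least $\Phi(-1)>1/7$. It then loses at least $t_i^2$. ∎

The second is the exponential weighting inequality of Leung and Barron [12]. We include the short proof of the form needed here. Below, KL denotes the Kullback–Leibler divergence.

**Lemma 2.** *Let $J\subset I$ be finite, and let $\nu$ be a positive probability distribution on a finite family $\mathcal A$ of index sets. There is an estimator $\hat\theta$ based on $y_J$ alone such that, for every $\theta$ and every distribution $\rho$ on $\mathcal A$,*
$$E\|\hat\theta-\theta_J\|^2\le\sum_A\rho(A)\Big\{\|\theta_{J\setminus A}\|^2+\frac{|J\cap A|}n\Big\}+\frac4n\mathrm{KL}(\rho\|\nu).$$

**Proof.** Take $n=1$, work in $\mathbb R^J$, and write $A$ for $A\cap J$. Put
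$$\hat r_A=\|y-y_A\|^2+2|A|-|J|,\qquad w_A\propto\nu(A)e^{-\hat r_A/4},\qquad\hat\theta=\sum_A w_Ay_A,$$
where the $w_A$ sum to one. Let $V=\sum_A w_A\|y_A-\hat\theta\|^2$. Since $\nabla w_A=\frac12w_A(y_A-\hat\theta)$,
$$\operatorname{div}\hat\theta=\sum_A w_A|A|+V/2,\qquad\|y-\hat\theta\|^2=\sum_A w_A\|y-y_A\|^2-V.$$
Stein's unbiased risk estimate for $\hat\theta$ therefore equals $\sum_A w_A\hat r_A$. The distribution $w$ minimizes $\rho\mapsto\sum_A\rho(A)\hat r_A+4\mathrm{KL}(\rho\|\nu)$, so this expression bounds $\sum_A w_A\hat r_A$ for every $\rho$. Now take expectations. ∎

Let $U$ be a nonempty finite index set, and estimate the coordinates outside $U$ by zero. Lemma 2 gives two rules on $U$.

*The block rule.* Split $U$ into $m=\lceil|U|/h\rceil$ blocks of size at most $h$, and apply Lemma 2 in each. The resulting $\delta\in\mathcal E_h$ satisfies, for every $\rho$,
$$R(\delta,\theta)\le\|\theta_{U^c}\|^2+\sum_A\rho(A)\Big\{\|\theta_{A^c}\|^2+\frac{|A|}n\Big\}+\frac{4m}n\mathrm{KL}(\rho\|\nu).\tag{3}$$

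*The separable rule.* For $i\in U$, apply Lemma 2 with $J=\{i\}$, $\mathcal A=\{\emptyset,\{i\}\}$ and $\nu(\{i\})=1/(|U|+1)$. Taking $\rho$ to be either point mass gives
$$E(\delta_i-\theta_i)^2\le\min\Big\{\theta_i^2,\frac{5\log(e|U|)}n\Big\}+\frac4{n|U|}.\tag{4}$$

### 7.2. Preparatory results for the lower bounds

The next proposition uses the soft covering idea of Wyner [17] and Han and Verdú [10], in which a small random codebook imitates a product distribution at the output of a noisy channel. We need one codebook that does this for all sequential rules at once. For that purpose we require it to approximate the probabilities of all halfspaces.

**Proposition 1.** *Let $n=1$, $d\ge2$ and $64\log d\le L\le d/2$. There are sets $A_1,\dots,A_K\subset\{1,\dots,d\}$, with $K\le e^L$ and $|A_l|\le4L$, that have the following property. For every $h\ge1$, every $\mu>0$ with*
$$\mu^2\le\min\{2\log(d/L),\ d/(16h)\},\tag{5}$$
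*every $i$ and every $\delta_i$ that reads at most $h$ observations,*
$$\frac1K\sum_{l=1}^KE_{\theta=\mu1_{A_l}}(\delta_i-\theta_i)^2\ge\frac{L\mu^2}{32d}.\tag{6}$$

**Proof.** *Step 1: choice of the sets.* Put $\varepsilon=L/d$ and $K=\lfloor e^L\rfloor$. Let $P$ be the law on $\{0,1\}^d$ with independent Bernoulli$(\varepsilon)$ coordinates. Draw $1_{A_1},\dots,1_{A_K}$ independently from $P$, and let $\hat P$ be their empirical distribution. By the exponential Markov inequality, the probability that some $|A_l|$ exceeds $4L$ is at most $Ke^{-4L+(e-1)L}\le e^{-L}$.

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma [16] they cut out at most $2^{(d+1)^2}$ subsets of $\{0,1\}^d$. Consider all events
$$H=\{x:x_i=a,\ \langle w,x\rangle>t\},\qquad i\le d,\ a\in\{0,1\},\ w\in\mathbb R^d,\ t\in\mathbb R.$$
By Hoeffding's inequality, the probability that $|\hat P(H)-P(H)|>e^{-L/4}$ for at least one such event is at most
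$$4d\,2^{(d+1)^2}\exp(-2Ke^{-L/2})\le4d\,2^{(d+1)^2}\exp(-d^{32})<1/2.$$
Fix a realization for which neither failure occurs.

Write $\min(e^{\langle w,x\rangle},e^{L/8})=\int_0^{e^{L/8}}1\{\langle w,x\rangle>\log s\}\,ds$. It follows that, for all $i$, $a$ and $w$,
$$\int 1\{x_i=a\}e^{\langle w,x\rangle}d\hat P(x)\ge\int1\{x_i=a\}\min(e^{\langle w,x\rangle},e^{L/8})\,dP(x)-e^{-L/8}.\tag{7}$$

*Step 2: the likelihood of a pool.* Fix $i$, and let the rule see $y_i$ at no charge. Condition on its auxiliary variable; the bounds below do not depend on the value. Given also $y_i=v$, the output is a function of the record $T$ of the other observations read. Their indices form a set $S\not\ni i$ with $|S|\le h$.

Let $E_0^v$ denote expectation over $T$ when all the other means are zero. Under $\theta=\mu x$, the density of $T$ relative to that law is
$$\Lambda_x(T)=\exp\Big\{\sum_{j\in S}x_j(\mu y_j-\mu^2/2)\Big\}.$$
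For fixed $T$ this has the form $e^{\langle w,x\rangle}$ with $w_i=0$. Define $g(T)=\int\min(\Lambda_x(T),e^{L/8})\,dP(x)$. By (7) and the independence of the coordinates under $P$,
$$\int1\{x_i=a\}\Lambda_x(T)\,d\hat P(x)\ge P(x_i=a)\,g(T)-e^{-L/8}.\tag{8}$$

To bound $g$, draw $x$ from $P$ and generate $T$ under $\theta=\mu x$. At each newly read index $j$, the pair $(x_j,z_j)$ is independent of the past. Hence $E\log\Lambda_x\le h\varepsilon\mu^2/2$. Also $E(\log\Lambda_x)_-\le1$, by a change of measure and the bound $s(\log s)_-\le1$. Markov's inequality gives
$$\Pr(\Lambda_x>e^{L/8})\le\frac8L\Big(\frac{h\varepsilon\mu^2}2+1\Big)=\frac{4h\mu^2}d+\frac8L\le\frac12,$$
where we used (5) and $L\ge64\log2>32$. Therefore
$$E_0^vg\ge\Pr(\Lambda_x\le e^{L/8})\ge1/2.\tag{9}$$

*Step 3: the risk.* Let $f_a=\min\{(\delta_i/\mu-a)^2,1\}$ for $a=0,1$, so that $f_0+f_1\ge1/2$. Let $\phi$ be the standard normal density. By (8) and (9), the left side of (6), divided by $\mu^2$, is at least
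$$\sum_{a=0}^1\int\phi(v-a\mu)\,E_0^v\Big[f_a\int1\{x_i=a\}\Lambda_x\,d\hat P(x)\Big]dv\ge\frac14\int\min\{\varepsilon\phi(v-\mu),(1-\varepsilon)\phi(v)\}\,dv-2e^{-L/8}.$$
For $v\le\mu$, condition (5) gives
$$\varepsilon\phi(v-\mu)\le\varepsilon e^{\mu^2/2}\phi(v)\le\phi(v)\le2(1-\varepsilon)\phi(v).$$
The last integral is thus at least $\varepsilon/4$. Finally $e^{-L/8}\le d^{-8}\le\varepsilon/64$, so the whole expression is at least $\varepsilon/32$. ∎

We next bound the minimax risk over $p$-convex hulls. The argument is a version of Maurey's sampling method [15].

**Lemma 3.** *Let $0<p\le2$. Let $(A_\omega,L_\omega)$ be a finite or countable list of index sets and numbers such that $L_\omega\ge1$, $|A_\omega|\le4L_\omega$ and $\sum_\omega e^{-2L_\omega}\le1$. Define*
$$\Theta=\Big\{\theta:\ |\theta_i|^p\le\sum_\omega\frac{t_\omega}{L_\omega}1\{i\in A_\omega\}\text{ for all }i,\text{ for some }t_\omega\ge0\text{ with }\sum_\omega t_\omega\le1\Big\}.\tag{10}$$
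*Then $\Theta$ is solid and $p$-convex, and $R_n^*(\Theta)\le C_pn^{p/2-1}$ for all $n\ge1$.*

**Proof.** Solidity and $p$-convexity are immediate. Put $N=n^{p/2}$. Fix $\theta\in\Theta$ with weights $t_\omega$, and let $b_i$ be the sum that bounds $|\theta_i|^p$ in (10). Then $\sum_i b_i\le4$.

Form a random set $\Omega$ by including each $\omega$ independently with probability $1-\exp(-Nt_\omega/L_\omega)$. Let $A_\Omega=\bigcup_{\omega\in\Omega}A_\omega$. With $a_p=\sup_{s>0}s^{2/p-1}e^{-s}$,
$$E\sum_{\omega\in\Omega}L_\omega\le N,\qquad E\|\theta_{A_\Omega^c}\|^2\le\sum_ib_i^{2/p}e^{-Nb_i}\le4a_pN^{1-2/p}=\frac{4a_pN}n.$$
Hence some $\Omega$ satisfies
$$\sum_{\omega\in\Omega}L_\omega+n\|\theta_{A_\Omega^c}\|^2\le N':=(1+4a_p)N.$$

The number of sets $\Omega$ with $\sum_{\omega\in\Omega}L_\omega\le N'$ is at most $e^{2N'}\prod_\omega(1+e^{-2L_\omega})\le e^{2N'+1}$. Each has $|A_\Omega|\le4N'$. Apply Lemma 2 to these sets $A_\Omega$, with $\nu$ uniform and $J$ their union, and estimate by zero outside $J$. The risk is at most $\{N'+4N'+4(2N'+1)\}/n$. ∎

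### 7.3. A preparatory result for the upper bounds

**Proposition 2.** *Let $\Theta\subset\ell_2(I)$ be nonempty, compact and solid, and let $R>0$ satisfy $R\ge nR_n^*(\Theta)$. With $C_0=400$, there is a finite family $\mathcal A$ of index sets such that*
$$\log|\mathcal A|\le C_0R,\qquad\max_{A\in\mathcal A}|A|\le C_0R,\qquad\sup_{\theta\in\Theta}\min_{A\in\mathcal A}n\|\theta_{A^c}\|^2\le C_0R.$$

**Proof.** Rescale so that $n=1$. By compactness there is a finite $I_0$ with $\|\theta_{I_0^c}\|^2\le R$ on $\Theta$. The vectors $\theta_{I_0}$ belong to $\Theta$, and $y_{I_0}$ is sufficient for them. We may therefore assume $I=\{1,\dots,d\}$, at the cost of adding $R$ to the approximation error.

Let $\delta$ have maximum risk at most $2R$. Put
$$D(y)=\{i:|\delta_i(y)|>1\},\qquad q_i(u)=P_u(i\in D(y)).$$
Each $q_i$ is continuous in $u$.

*Step 1: a set for each parameter.* Fix $\theta\in\Theta$. Let $\Pi$ be the projection onto the box $\prod_i[0,|\theta_i|]\subset\Theta$. By Brouwer's theorem, the map $u\mapsto\Pi\big((u_i+\frac12-q_i(u))_i\big)$ has a fixed point $u$ in this box. At that point,
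$$q_i(u)<\tfrac12\ \Rightarrow\ u_i=|\theta_i|,\qquad\qquad u_i>0\ \Rightarrow\ q_i(u)\le\tfrac12.$$
If $u_i\ge2$, the second implication gives $E_u(\delta_i-u_i)^2\ge\frac12(u_i-1)^2\ge u_i^2/8$. Using Lemma 1 for the other coordinates, we obtain
$$\|u\|^2\le16R+28R=44R,\qquad E_u|D|\le E_u\|\delta\|^2\le4R+2\|u\|^2\le92R.\tag{11}$$
Let $A(\theta)=\{i:q_i(u)\ge1/2\}$. Then $|A(\theta)|\le2E_u|D|\le184R$. The first implication gives $\|\theta_{A(\theta)^c}\|^2\le\|u\|^2\le44R$.

*Step 2: counting the sets.* Let $\mathcal A=\{A(\theta):\theta\in\Theta\}$. For each $A\in\mathcal A$, keep one fixed point $u^A$ that produces it. Draw $A$ uniformly from $\mathcal A$, then draw $y\sim N(u^A,I_d)$, and set $D=D(y)$. Define
$$\pi_i=\Pr\big(i\in A\mid A\cap\{1,\dots,i-1\}\big).$$
The binary entropy of $\pi$ is at most $\pi\log(1/\pi)+\pi$. The chain rule for entropy therefore gives
$$\log|\mathcal A|\le E\sum_{i\in A}\log(1/\pi_i)+E|A|.\tag{12}$$

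For a fixed set $S$, put
$$W(A,S)=2^{-|S|}\prod_{i\in A\cap S}\pi_i^{-1}=\prod_{i\in S}\frac12\Big(\frac{1\{i\in A\}}{\pi_i}+1\{i\notin A\}\Big),$$
with $0/0=0$. The factor with index $i$ has conditional mean at most one given $A\cap\{1,\dots,i-1\}$. Thus $EW(A,S)\le1$.

Let $\Lambda$ be the likelihood ratio of $N(u^A,I_d)$ to $N(0,I_d)$ at $y$. Weighting by $1/\Lambda$ makes $y$ independent of $A$, so $E[W(A,D)/\Lambda]\le1$. Jensen's inequality and (11) yield
$$E\sum_{i\in A\cap D}\log(1/\pi_i)\le\tfrac12E\|u^A\|^2+(\log2)E|D|\le86R.$$
Each $\pi_i$ is a function of $A$, and $\Pr(i\in D\mid A)\ge1/2$ whenever $i\in A$. The left side is therefore at least half the first term on the right of (12). Hence $\log|\mathcal A|\le172R+184R\le C_0R$. ∎

### 7.4. Proof of Theorem 1

By rescaling, take $n=1$.

*Lower bound.* The ratio in (2) is at least one. We may thus assume that $\min\{d/h,\log(ed)\}$ exceeds a large absolute constant. Put
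$$L=\sqrt d,\qquad\mu^2=\min\{\log d,\ d/(16h)\}\ge1.$$
Proposition 1 applies. Over any set containing all the vectors $\mu1_{A_l}$, every rule that reads at most $h$ observations per coordinate has maximum risk at least $L\mu^2/32$.

If $p=0$, take the union of the cubes $\{\theta:|\theta_i|\le\mu1\{i\in A_l\}\text{ for all }i\}$. By Lemma 2 its minimax risk is at most $4L+4\log K\le8L$.

If $p>0$, take the set (10) for the list $(A_l,L)$, and multiply it by $\mu L^{1/p}$. The resulting set belongs to $\mathcal C_p(d)$ and contains every $\mu1_{A_l}$. By Lemma 3 and rescaling, its minimax risk is at most $C_pL\mu^p$.

In both cases the ratio is at least a constant, depending only on $p$, times $\mu^{2-p}$. This proves the lower bound.

*Upper bound.* Fix $\Theta\in\mathcal C_p(d)$ and put $R=R_1^*(\Theta)>0$. For $\lambda\ge1$ let $k=\lfloor\lambda^{p/2}\rfloor\ge\lambda^{p/2}/2$. Then
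$$\theta^1,\dots,\theta^k\in\Theta\quad\Longrightarrow\quad\eta\in\Theta,\quad\text{where }\eta_i=\Big(\frac1\lambda\sum_{l=1}^k(\theta_i^l)^2\Big)^{1/2}.\tag{13}$$
For $p=0$ this follows from solidity, as $k=1$. For $p>0$ it follows from $\eta_i\le(k^{-1}\sum_l|\theta_i^l|^p)^{1/p}$. We use (13) twice.

(a) Let $m=\lceil d/h\rceil$, take $\lambda=m$, and let $\mathcal A$ be the family of Proposition 2. We claim that some positive distribution $\nu$ on $\mathcal A$ satisfies
$$Z_\nu(\theta):=\sum_A\nu(A)e^{-\|\theta_{A^c}\|^2/m}\ge e^{-2C_0R/k}\qquad\text{for all }\theta\in\Theta.\tag{14}$$

We argue by multiplicative weights, as in [8]. Suppose the claim fails, and let $\nu_0$ be uniform. For $l=1,\dots,k$, choose $\theta^l$ violating (14) for $\nu_{l-1}$, and set
$$\nu_l(A)=\nu_{l-1}(A)\,e^{-\|\theta^l_{A^c}\|^2/m}\big/Z_{\nu_{l-1}}(\theta^l).$$
With $\eta$ as in (13), the normalizing constants multiply to give
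$$e^{-2C_0R}>\prod_{l=1}^kZ_{\nu_{l-1}}(\theta^l)=\frac1{|\mathcal A|}\sum_Ae^{-\|\eta_{A^c}\|^2}\ge e^{-2C_0R}.$$
The last inequality is Proposition 2 applied to $\eta\in\Theta$. This contradiction proves (14).

Use the block rule with this $\nu$ and $U=\{1,\dots,d\}$. Given $\theta$, choose $\rho(A)=\nu(A)e^{-\|\theta_{A^c}\|^2/m}/Z_\nu(\theta)$. Then
$$\sum_A\rho(A)\|\theta_{A^c}\|^2+m\,\mathrm{KL}(\rho\|\nu)=-m\log Z_\nu(\theta)\le2C_0mR/k.$$
By (3),
$$R_{1,h}(\Theta)\le C_0R+8C_0mR/k\le17C_0\,m^{1-p/2}R.\tag{15}$$

(b) Now take $\lambda=5\log(ed)$. If $R<1/7$, Lemma 1 gives $\|\theta\|^2\le7R$ on $\Theta$, and the zero estimator suffices. Assume $R\ge1/7$.

Choose $\theta^1,\dots,\theta^k\in\Theta$ successively as follows. For $0\le l\le k$ put
$$G_l=\Big\{i:\sum_{s\le l}(\theta_i^s)^2\ge\lambda\Big\},\qquad F_l=\max_{\theta\in\Theta}\sum_{i\notin G_l}\min(\theta_i^2,\lambda),$$
and for $l<k$ let $\theta^{l+1}$ attain $F_l$. The sets $G_l$ increase, so $F_l$ is nonincreasing. For every $i$,
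$$\sum_{l=1}^k1\{i\notin G_{l-1}\}\min\{(\theta_i^l)^2,\lambda\}\le\min(\lambda\eta_i^2,2\lambda).$$
Summing over $i$ and applying Lemma 1 to $\eta$ gives $kF_k\le14\lambda R$. Since $\eta_i\ge1$ on $G_k$, the same lemma gives $|G_k|\le7R$.

Estimate $\theta_i$ by $y_i$ on $G_k$. Elsewhere use the rule in (4) with $U=\{1,\dots,d\}$. This rule is separable, and its risk is at most
$$|G_k|+F_k+4\le35R+28\lambda^{1-p/2}R.\tag{16}$$

Since $m\le2d/h$, the smaller of the bounds (15) and (16) gives the upper bound in (2). ∎

### 7.5. Proof of Theorems 2 and 4(i)

Put $p=2/(1+2\alpha)$. For $n\ge3$ define
$$\ell_0=n^{\frac1{1+2\alpha}},\qquad\ell_1=\Big(\frac n{\log n}\Big)^{\frac1{1+2\alpha}},\qquad\ell_2=(nh)^{\frac1{1+2\alpha+\alpha/\beta}},\qquad\ell_3=n^{\frac1{2+2\alpha}},\qquad\ell_4=\log(eh).$$
All these numbers are at least one, and $\ell_1,\ell_3\le\ell_0$. With $\wedge$ and $\vee$ denoting minimum and maximum,
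$$\psi=\{\ell_0\wedge(\ell_1\vee\ell_2)\}^{-2\alpha},\qquad\psi_0=\{\ell_0\wedge(\ell_3\vee\ell_4)\}^{-2\alpha}.\tag{17}$$

*The common construction.* Take disjoint index sets $I_j$, $j\ge j_0\ge1$, of sizes $d_j\ge2^j$. Take an increasing geometric sequence $L_j$ with $64\log d_j\le L_j\le d_j/2$. The two specific choices are given below.

In each $I_j$ choose sets $A_{j,l}$ by Proposition 1. Let $\Theta$ be the set (10) for the list $(A_{j,l},L_j)$. Since $\sum_je^{-L_j}\le1$, Lemma 3 gives $R_n^*(\Theta)\le Cn^{-2\alpha/(1+2\alpha)}$.

In the notation of the proof of Lemma 3, $b_i\le1/L_j$ on $I_j$ and $\sum_i b_i\le4$. Therefore
$$\|\theta_{I_j}\|^2\le4L_j^{1-2/p}=4L_j^{-2\alpha}\qquad(\theta\in\Theta).\tag{18}$$
The admissible weights $t$ form a compact set in the product topology, and each $b_i$ involves only finitely many of them. Thus $\Theta$ is closed. By (18) it is compact, so $\Theta\in\mathcal F_\alpha$.

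The set $\Theta$ contains $a1_{A_{j,l}}$ whenever $a^2\le L_j^{-1-2\alpha}$. At these parameters the observations outside $I_j$ are pure noise, and can be included in the auxiliary variable. Apply Proposition 1 with $\mu=a\sqrt n$ as large as permitted, and sum over $i\in I_j$. This gives
$$R_{n,h}(\Theta)\ge\frac1{32}\min\Big\{L_j^{-2\alpha},\ \frac{2L_j}n\log\frac{d_j}{L_j},\ \frac{L_jd_j}{16nh}\Big\}\qquad(j\ge j_0).\tag{19}$$

For $\ell\ge1$, let $j(\ell)$ be the first $j\ge j_0$ with $L_j\ge\ell$. Then $\ell\le L_{j(\ell)}\le C\ell$.

Every estimator reads at most $d_j$ observations from $I_j$. So the right side of (19) with $h=d_j$ is also a lower bound for $R_n^*(\Theta)$. Taking $j=j(\ell_0)$ gives
$$R_{n,h}(\Theta)\ge R_n^*(\Theta)\ge c\,\ell_0^{-2\alpha}.\tag{20}$$
In particular $R_n^*(\Theta)\asymp n^{-2\alpha/(1+2\alpha)}$.

*Theorem 2.* Let $I_j$ be resolution level $j$, so that $d_j=2^j$, and put $L_j=2^{j\beta/\alpha}$. Since $\beta<\alpha$, the required conditions hold when $j_0$ is large. By (18), $\Theta\subset B^\beta_{2,\infty}(2)$.

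Take $j=j(\ell_1\vee\ell_2)$. From $L_j\ge\ell_1$ we get
$$\log(d_j/L_j)=(\alpha/\beta-1)\log L_j\ge c\log n,\qquad L_j\log n/n\ge L_j^{-2\alpha}.$$
From $L_j\ge\ell_2$ we get $L_jd_j/(nh)\ge L_j^{-2\alpha}$. Thus (19) yields $R_{n,h}(\Theta)\ge c(\ell_1\vee\ell_2)^{-2\alpha}$. Together with (20) and (17), this proves Theorem 2.

*Theorem 4(i).* Put $L_j=2^j$ and $d_j=\lfloor e^{L_j/64}\rfloor$, and let the $I_j$ be any disjoint sets of these sizes. Choose $j_0$ so that $d_j\ge L_je^{L_j/128}\ge2L_j$ for all $j\ge j_0$.

Take $j=j(\ell_3\vee128\ell_4)$. Then
$$\log(d_j/L_j)\ge L_j/128,\qquad d_j/h\ge L_j,\qquad L_j^2/n\ge L_j^{-2\alpha}.$$
Thus (19) yields $R_{n,h}(\Theta)\ge c(\ell_3\vee\ell_4)^{-2\alpha}$. Again (20) and (17) complete the proof. ∎

### 7.6. Proof of Theorems 3 and 4(ii)

Constants may now depend on $\Theta$, $\alpha$ and $\beta$. For $L\ge1$, apply Proposition 2 at sample size $L^{1+2\alpha}$. Since $\Theta\in\mathcal F_\alpha$, we obtain a family $\mathcal A_L$ with
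$$\log|\mathcal A_L|\le CL,\qquad\max_{A\in\mathcal A_L}|A|\le CL,\qquad\sup_{\theta\in\Theta}\min_{A\in\mathcal A_L}\|\theta_{A^c}\|^2\le CL^{-2\alpha}.$$

Let $U$ be a nonempty finite set with $\|\theta_{U^c}\|^2\le CL^{-2\alpha}$ on $\Theta$. At the actual sample size $n$, consider the two rules of Section 7.1. In (3), take $\nu$ uniform on $\mathcal A_L$ and $\rho$ concentrated on the best set $A$. In (4), bound the minimum by its second term for $i\in A$ and by its first term otherwise. The better of the two rules gives
$$R_{n,h}(\Theta)\le C\Big[L^{-2\alpha}+\frac Ln\min\Big\{1+\frac{|U|}h,\ \log(e|U|)\Big\}\Big].\tag{21}$$

*Theorem 3.* Let $U$ consist of the levels $j\le J$, where $J\ge1$ is the smallest integer with $2^J\ge L^{\alpha/\beta}$. The Besov condition gives the required tail bound, and $|U|\le4L^{\alpha/\beta}$.

With $L=\ell_1$, the logarithmic term in (21) gives $R_{n,h}(\Theta)\le C\ell_1^{-2\alpha}$. With $L=\ell_0\wedge\ell_2$, both $L/n$ and $L^{1+\alpha/\beta}/(nh)$ are at most $L^{-2\alpha}$, so $R_{n,h}(\Theta)\le C(\ell_0\wedge\ell_2)^{-2\alpha}$. Since $\ell_1\vee(\ell_0\wedge\ell_2)=\ell_0\wedge(\ell_1\vee\ell_2)$, the result follows from (17).

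*Theorem 4(ii).* Let $U$ be the union of the sets in $\mathcal A_L$, with one index added if this union is empty. The tail bound holds, and $\log(e|U|)\le C_1L$ for some $C_1\ge1$.

With $L=\ell_3$ we have $L^2/n=L^{-2\alpha}$, and (21) gives $R_{n,h}(\Theta)\le C\ell_3^{-2\alpha}$. This is enough when $\ell_4<C_1$. Otherwise also take $L=\ell_0\wedge(\ell_4/C_1)\ge1$. Then $|U|\le h$, and (21) gives $R_{n,h}(\Theta)\le C(\ell_0\wedge\ell_4)^{-2\alpha}$. By (17), the smaller of these two bounds is at most $C\psi_0(n,h)$. ∎
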